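\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\xf}{x_{\textup{f}}}
\newcommand{\xfbar}{\bar{x}_{\textup{f}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\oprocend}{\unskip\hfill$\square$}

\begin{document}

\title{A Short Proof of the Data-Driven Minimum-Energy\\ Control
  Formula for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Baggio, Katewa, and Pasqualetti expressed the minimum-energy input
  of a linear system in terms of noiseless experiments that start from
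  rest and whose inputs span the input space. Their proof sets up and
  solves an auxiliary constrained optimization problem. This paper
  obtains their theorem from a one-line orthogonal decomposition, with
  no optimization step. The argument only needs the optimal input to
  lie in the span of the experimental inputs. In this form the theorem
  contains their second expression as a special case, for noiseless
  zero-initial-state data of any rank, so the separate verification of
  the four Moore--Penrose conditions can be dropped. Their third
  expression is asymptotically optimal when the input entries are
  i.i.d.\ with zero mean and finite nonzero variance. We derive this
  fact from an exact matrix identity, without using continuity of the
  pseudoinverse.
\end{abstract}

\section{Introduction}\label{sec: introduction}

\IEEEPARstart{L}{et} a state $x(t)\in\R^n$ be driven by an input
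$u(t)\in\R^m$ according to
\begin{align}\label{eq: system}
  x(t+1) = Ax(t) + Bu(t), \qquad x(0)=x_0 .
\end{align}
Among the inputs that produce a prescribed state $x(T)=\xf$, the
minimum-energy input $u^*$ is the one for which
$\sum_{t=0}^{T-1}\|u(t)\|_2^2$ is smallest.

Baggio, Katewa, and Pasqualetti \cite{BKP} showed how to find $u^*$
when $A$ and $B$ are unknown. Suppose that the columns of $U$ are input
sequences applied from $x_0=0$, that the columns of $X$ are the
resulting final states, measured without noise, and that the columns of
$K$ span the kernel of $X$. Their main theorem \cite[Theorem~2.1]{BKP}
states that, if $U$ has full row rank, then
\begin{align}\label{eq: intro}
  u^* = \big(I - UK(UK)^\dag\big)\,UX^\dag \xf
\end{align}
for every reachable $\xf$, where $\dag$ denotes the Moore--Penrose
pseudoinverse. By two further arguments they show that the right-hand
side of \eqref{eq: intro} equals $(XU^\dag)^\dag\xf$ whatever the rank
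of $U$ \cite[Theorem~2.3]{BKP}, and that $UX^\dag\xf$ tends to $u^*$
almost surely as experiments are added, if the entries of $U$ are
i.i.d.\ with zero mean and finite nonzero variance
\cite[Theorem~2.4]{BKP}.

\noindent
\textbf{Paper contributions.} The contribution is a simpler proof of
these known results, in the setting just described. First, we prove
\eqref{eq: intro} by observing that $UX^\dag\xf$ is the sum of $u^*$,
which is orthogonal to the columns of $UK$, and a combination of those
columns. Second, we show that the expression $(XU^\dag)^\dag\xf$ needs
no calculation of its own: it is the same theorem, applied to another
system that explains the same data. Third, we reduce the asymptotic
statement to the law of large numbers and the inversion of a matrix
that tends to the identity. No result of \cite{BKP}, and no formula for
constrained least squares or for the pseudoinverse of a product, is
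used.

\noindent
\textbf{Related work.} The closest work is \cite{BKP} itself. Besides
proving \eqref{eq: intro} by optimization, its authors interpret the
first factor as an orthogonal projection \cite[Remark~1]{BKP}, and they
note that the formula remains valid whenever $u^*$ is a combination of
the experimental inputs. Our argument builds on both observations. The
optimization proof is reused for heterogeneous experiments in
\cite[Theorem~4.1]{BP}. Extensions to more general quadratic costs and
to stochastic dynamics appear in \cite{BBP} and \cite{SK},
respectively.

The underlying linear algebra is classical. Constrained least squares
and the associated weighted pseudoinverses are treated in
\cite{BG,Elden,Cerny}, and $(XU^\dag)^\dag$ is a restricted
pseudoinverse in the sense of \cite{MN}. Karpowicz and Strang \cite{KS}
express the pseudoinverse of a matrix through rank-preserving sketches,
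by a related formula that involves the matrix itself. The idea of
reasoning about every system consistent with the data, used in Section
\ref{sec: alternative}, is central to the informativity framework of
\cite{vW}. Section \ref{sec: comparison} compares our proofs with the
earlier ones.

\section{Learning minimum-energy inputs by projection}
\label{sec: learning}

We take $x_0=0$ everywhere except in Remark \ref{remark: nonzero}.
Stack an input sequence as $u=[u(T-1)^\tr\,\cdots\,u(0)^\tr]^\tr$, so
that
\begin{align*}
  x(T)=C_Tu, \qquad
  C_T=\begin{bmatrix} B & AB & \cdots & A^{T-1}B\end{bmatrix}.
\end{align*}
The data $U\in\R^{mT\times N}$ and $X\in\R^{n\times N}$ from $N$
experiments then satisfy
\begin{align}\label{eq: data}
  X=C_TU .
\end{align}
Nothing is assumed about the rank of $C_T$.

We use only the basic properties of the pseudoinverse of a real matrix
$M$ \cite{BG}. The matrices $MM^\dag$ and $M^\dag M$ are the orthogonal
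projections onto $\Image(M)$ and $\Image(M^\tr)=\Ker(M)^\perp$, the
pseudoinverse commutes with transposition, and
\begin{align*}
  \Image(M^\dag)=\Image(M^\tr), \qquad
  \Ker(M^\dag)=\Image(M)^\perp .
\end{align*}
Moreover, $M^\dag b$ is the shortest minimizer $z$ of $\|Mz-b\|_2$.

In particular, the minimum-energy input is $u^*=C_T^\dag\xf$. We keep
this definition when $\xf$ is not reachable, in which case $u^*$ is the
minimum-energy input to the nearest reachable state. In either case,
\begin{align}\label{eq: orthogonality}
  u^*\perp\Ker(C_T), \qquad \xf-C_Tu^*\perp\Image(C_T).
\end{align}
For reachable $\xf$, as assumed in \cite{BKP}, the residual
$\xf-C_Tu^*$ is simply zero.

\subsection{The data-driven formula}

Let $K$ be any matrix with $\Image(K)=\Ker(X)$, and let
\begin{align*}
  P=I-UK(UK)^\dag
\end{align*}
be the orthogonal projection onto $\Image(UK)^\perp$.\footnote{If
  $\Ker(X)=\{0\}$, take $K=0$, so that $P=I$.}

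\begin{theorem}{\bf \emph{(Minimum-energy inputs from
      data)}}\label{thm: main}
  Let $X=C_TU$, $\xf\in\R^n$, and $u^*=C_T^\dag\xf$. If $U$ has full
  row rank or, more generally, if $u^*\in\Image(U)$, then
  \begin{align}\label{eq: main}
    u^*=\big(I-UK(UK)^\dag\big)\,UX^\dag\xf .
  \end{align}
\end{theorem}
\begin{IEEEproof}
  Write $u^*=U\alpha$. The residual $\xf-X\alpha=\xf-C_Tu^*$ is
  orthogonal to $\Image(C_T)\supseteq\Image(X)$, so $X^\dag$
  annihilates it. Hence
  \begin{align}\label{eq: decomposition}
    UX^\dag\xf = UX^\dag X\alpha
    = u^* - U\underbrace{(I-X^\dag X)\alpha}_{\in\,\Ker(X)} .
  \end{align}
  The last term lies in $\Image(UK)$. The input $u^*$ is orthogonal to
  $\Image(UK)$ by \eqref{eq: orthogonality}, since $C_TUK=XK=0$. Thus
  $P$ removes the last term and leaves $u^*$.
\end{IEEEproof}

Theorem \ref{thm: main} contains \cite[Theorem~2.1]{BKP}. Its
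hypothesis cannot be weakened, and it gives the experiment counts of
\cite[Corollary~2.2]{BKP}.

\begin{corollary}{\bf \emph{(Experiments needed for
      exactness)}}\label{cor: experiments}
  Let $X=C_TU$. Equation \eqref{eq: main} holds for a given $\xf$ if
  and only if $u^*\in\Image(U)$, and for all $\xf$ if and only if
  $\Image(C_T^\tr)\subseteq\Image(U)$. The latter condition requires
  $N\ge\Rank(C_T)$, that is, $N\ge n$ when all states are reachable in
  $T$ steps. It is met by any $mT$ linearly independent inputs.
\end{corollary}
\begin{IEEEproof}
  The right-hand side of \eqref{eq: main} always lies in $\Image(U)$,
  because $PU=U(I-K(UK)^\dag U)$. Together with Theorem
  \ref{thm: main}, this proves the first equivalence. As $\xf$ varies,
  $u^*$ ranges over $\Image(C_T^\tr)$, which proves the second. The
  counts follow by comparing dimensions.
\end{IEEEproof}

\begin{example}{\bf \emph{(The decomposition with
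      $N<mT$)}}\label{ex: integrator}
  Take $A=B=1$, $T=3$, and $\xf=3$, so that $C_T=[1\ 1\ 1]$ and
  $u^*=[1\ 1\ 1]^\tr$. The two inputs $[1\ 0\ 0]^\tr$ and
  $[0\ 1\ 1]^\tr$ give $X=[1\ 2]$. With $K=[2\ {-1}]^\tr$ we have
  $UK=[2\ {-1}\ {-1}]^\tr$, and \eqref{eq: decomposition} reads
  \begin{align*}
    UX^\dag\xf=\frac15\begin{bmatrix}3\\6\\6\end{bmatrix}
    =\begin{bmatrix}1\\1\\1\end{bmatrix}
    -\frac15\begin{bmatrix}2\\-1\\-1\end{bmatrix}.
  \end{align*}
  The projection $P$ recovers $u^*$, although $\Image(UK)$ is only a
  line in the plane $\Ker(C_T)$. \oprocend
\end{example}

\subsection{The alternative expression as a special case}
\label{sec: alternative}

The right-hand side of \eqref{eq: main} depends on the system only
through the data. We may therefore evaluate it using any system that
would have produced those data. For one such system, the hypothesis of
Theorem \ref{thm: main} holds automatically.

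\begin{theorem}{\bf \emph{(Equality of the two exact
      expressions)}}\label{thm: alternative}
  Let $X=C_TU$, with $U$ of any rank. For all $\xf\in\R^n$,
  \begin{align}\label{eq: alternative}
    \big(I-UK(UK)^\dag\big)\,UX^\dag\xf=(XU^\dag)^\dag\xf .
  \end{align}
\end{theorem}
\begin{IEEEproof}
  The matrix $G=XU^\dag$ satisfies $GU=C_TUU^\dag U=X$ and
  \begin{align*}
    G^\dag\xf\in\Image(G^\tr)\subseteq\Image\big((U^\dag)^\tr\big)
    =\Image(U).
  \end{align*}
  Apply Theorem \ref{thm: main} with $G$ in place of
  $C_T$.\footnote{The proof of Theorem \ref{thm: main} uses no
    structure of $C_T$. Alternatively, $G$ is the one-step
    controllability matrix of $x(t+1)=Gu(t)$, a system with $mT$
    inputs.}
\end{IEEEproof}

\subsection{The asymptotic expression from an exact identity}

Omitting $P$ from \eqref{eq: main} leaves the input $UX^\dag\xf$, which
is the subject of \cite[Theorem~2.4]{BKP}.\footnote{The minimizer below
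  is called unique in \cite{BKP}. This requires $X$ to have full row
  rank, and we state the result accordingly.}

\begin{theorem}{\bf \emph{(Asymptotic optimality without the
      projection)}}\label{thm: asymptotic}
  Let $X=C_TU$. The matrix $M=UX^\dag$ minimizes the Frobenius norm
  $\|MX-U\|_F$. It is the only minimizer if and only if $X$ has full
  row rank, and in that case $C_TUX^\dag\xf=\xf$ for all $\xf$.
  Further, without any rank assumption, if the entries of the
  successive experimental inputs are i.i.d.\ with zero mean and
  variance $\sigma^2\in(0,\infty)$, then $UX^\dag\to C_T^\dag$ almost
  surely as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
  By least squares on each row, the minimizers are the matrices
  $UX^\dag+Z$ with $ZX=0$. This and $C_TUX^\dag=XX^\dag$ give the
  deterministic claims.

  For the limit, let $S=UU^\tr/(N\sigma^2)$. The columns of
  $U^\tr C_T^\dag$ lie in $\Image(U^\tr C_T^\tr)=\Image(X^\tr)$, so
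  $X^\dag XU^\tr C_T^\dag=U^\tr C_T^\dag$. Multiplying on the left by
  $U/(N\sigma^2)$ yields
  \begin{align}\label{eq: fixed}
    UX^\dag\,C_TSC_T^\dag=SC_T^\dag .
  \end{align}
  Also $UX^\dag(I-C_TC_T^\dag)=0$, since
  $\Image(X)\subseteq\Image(C_T)$. The sum of these two equations is
  \begin{align}\label{eq: identity}
    UX^\dag\big[\,I+C_T(S-I)C_T^\dag\,\big]=SC_T^\dag .
  \end{align}
  Now $S$ is an average of $N$ i.i.d.\ integrable matrices with mean
  $I$, so $S\to I$ almost surely by the strong law of large numbers. On
  this event the bracket in \eqref{eq: identity} tends to $I$. It is
  thus eventually invertible, with inverse tending to $I$, and
  $UX^\dag\to C_T^\dag$.
\end{IEEEproof}

Equation \eqref{eq: fixed}, proved directly above, is an instance of
\v{C}ern\'y's description of the range of the oblique projection
$U(C_TU)^\dag C_T$ \cite[Theorem~3.1]{Cerny}.

\begin{remark}{\bf \emph{(Nonzero initial
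      state)}}\label{remark: nonzero}
  The same decomposition proves the formula of \cite[eq.~(21)]{BKP}.
  Let all experiments start from $x_0$, so that
  $X=A^Tx_0\ones^\tr+C_TU$, where $\ones$ is the vector of $N$ ones.
  Let $\xf$ be reachable from $x_0$ in $T$ steps, and set
  \begin{align*}
    u^*=C_T^\dag(\xf-A^Tx_0),\quad
    \bar X=\begin{bmatrix}X\\ \ones^\tr\end{bmatrix},\quad
    \xfbar=\begin{bmatrix}\xf\\ 1\end{bmatrix}.
  \end{align*}
  Suppose that $u^*=U\alpha$ with $\ones^\tr\alpha=1$. This holds under
  the assumptions of \cite{BKP}, namely that $U$ has full row rank and
  some $w\in\Ker(U)$ has $\ones^\tr w\ne0$: solve $U\alpha=u^*$ and add
  a multiple of $w$. If $\Image(\bar K)=\Ker(\bar X)$, then
  \begin{align*}
    \bar X\alpha=\xfbar, \qquad
    C_TU\bar K=(X-A^Tx_0\ones^\tr)\bar K=0 .
  \end{align*}
  Hence $U\bar X^\dag\xfbar=u^*-U(I-\bar X^\dag\bar X)\alpha$, with the
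  last term in $\Image(U\bar K)$ and $u^*\perp\Image(U\bar K)$.
  Therefore
  \begin{align*}
    u^*=\big(I-U\bar K(U\bar K)^\dag\big)\,U\bar X^\dag\xfbar .
  \end{align*}
  Theorem \ref{thm: alternative} does not carry over, because $\bar X$
  need not have the form $GU$. In fact, the further expression
  $(\bar XU^\dag)^\dag\xfbar$ given in \cite[Remark~2]{BKP} can differ
  from $u^*$. For $A=B=T=x_0=\xf=1$ and $U=[1\ 0]$, the assumptions
  above hold and $\bar XU^\dag=[2\ 1]^\tr$. That expression then equals
  $3/5$, whereas $u^*=0$. \oprocend
\end{remark}

\begin{remark}{\bf \emph{(Output data)}}
  If only a final output $Cx(T)$ is recorded from $x_0=0$, the data
  matrix is $Y=CC_TU$. Since the proofs use no structure of $C_T$, the
  three theorems hold with $CC_T$, $Y$, and a target output in place of
  $C_T$, $X$, and $\xf$, in agreement with \cite[Remark~4]{BKP}.
  \oprocend
\end{remark}

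\section{Comparative analysis}\label{sec: comparison}

We know of two earlier routes to \eqref{eq: main}.\footnote{The
  derivations of \cite{BBP} are in a supplement, which we have not
  examined.} The first is the proof in \cite{BKP} and \cite{BP}. It
introduces the problem of minimizing $\|U\alpha\|_2^2$ subject to
$X\alpha=\xf$, and shows that this problem is feasible and equivalent
to the control problem. It then parametrizes the feasible set,
differentiates the cost, solves the possibly singular normal equations,
and substitutes back. Quoting a constrained least-squares formula, such
as \cite[Proposition~4.1]{Cerny}, only moves the latter steps into the
reference. Our proof shares the opening step $u^*=U\alpha$ and replaces
the rest with \eqref{eq: decomposition}.

The second route can be assembled from the discussion that follows the
theorem in \cite{BKP}. One computes that the candidate $PUX^\dag\xf$
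reaches $\xf$, proves both inclusions in $\Image(UK)=\Ker(C_T)$, and
concludes that the candidate is the unique feasible input orthogonal to
$\Ker(C_T)$. Because we start from $u^*$, we need neither the
feasibility computation nor the inclusion
$\Ker(C_T)\subseteq\Image(UK)$. That inclusion can fail under the
hypothesis of Theorem \ref{thm: main}, as Example \ref{ex: integrator}
shows, and doing without it is what lets the same proof cover Theorem
\ref{thm: alternative} for data of any rank.

The original proof of \eqref{eq: main} is already short, and the
largest saving in length concerns \eqref{eq: alternative}. In
\cite{BKP} it takes four auxiliary matrix identities followed by the
four Moore--Penrose conditions, while here it is one substitution. For
the asymptotic statement, both proofs use the law of large numbers.
Identity \eqref{eq: identity} replaces the rank argument and the
theorem on continuity of the pseudoinverse at constant rank invoked
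in~\cite{BKP}.

\section{Conclusion and future work}\label{sec: conclusion}

For noiseless experiments from rest whose inputs have $u^*$ in their
span, the vector $UX^\dag\xf$ differs from $u^*$ by a combination of
experimental inputs that has no effect on the final state. Projecting
out these combinations proves the main theorem of \cite{BKP}, and
applying that theorem to $XU^\dag$ proves the equality of the two exact
expressions. The arguments rely on the exact relation \eqref{eq: data}.
Whether a similar decomposition shortens the analysis of the
noise-corrected formulas of \cite{BP,BBP} is left open.

\end{document}
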